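# Approximation Schemes and Hardness for Bayesian Dynamic Pricing with Two-Sided Censored Data

Claude

*Autonomous unpublished manuscript*

---

A seller has $q$ units, $T$ customers and a menu of $n$ prices whose highest and lowest entries have ratio $H$. She holds a prior over distributions of willingness to pay (WTP) and sees only who buys. The exact dynamic program remembers every price she has posted. We study one that remembers only $B$ prices.

For every prior over arbitrary distributions, it earns a fraction $1-\varepsilon$ of the Bayes-optimal revenue when $B$ is $\min\{q,H\}$ times a polynomial in $1/\varepsilon$ and $\log(nT)$. If the distributions are regular and neighboring prices differ by at most a factor of two, the factor $\min\{q,H\}$ can be dropped. For a prior on $N$ arbitrary distributions, it can be replaced by $\sqrt{\min\{q,H\}}$ times a polynomial in $\log N$. This gives a subexponential approximation scheme for every finite prior. Conversely, some constant accuracy is NP-hard to achieve, and under the Exponential Time Hypothesis the square root cannot be improved to any power below $1/3$.

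---

Key words: Dynamic pricing, two-sided censored observations, Bayesian dynamic programming, approximation schemes, computational complexity.

## 1. Introduction

A small theater has forty seats left and expects several thousand more visitors to its website. Each visitor sees a price and either buys or leaves. A purchase bounds the visitor's WTP from below, and a departure bounds it from above. After a thousand visits, the manager's posterior belief depends on a thousand such bounds. How much of this record does she need in order to price almost optimally?

Chen (2014) formulated this problem for a general prior and limited inventory. He showed that the dimension of its natural state grows linearly with the horizon, even for exponential WTP with a gamma prior. He developed bounds and heuristics that perform well numerically. It remained open whether the general problem can be solved to a prescribed accuracy much faster than by enumerating histories.

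We address this question for a finite price menu. Our guarantees are multiplicative and are measured against the Bayes-optimal policy. They therefore remain informative when stock is too scarce for any policy to approach the full-information revenue. We make three contributions.

First, we introduce a sequence of lower bounds on the value function, each with a policy that earns at least the bound. The $B$th bound remembers at most $B$ distinct observations and their multiplicities. For every prior, it is accurate once $B$ is about $\min\{q,H\}$, up to factors polynomial in $1/\varepsilon$ and $\log(nT)$. For regular distributions, on a menu whose neighboring prices differ by at most a factor of two, those factors alone suffice. We thus obtain a quasi-polynomial approximation scheme in three settings: few units, a bounded price ratio, and regular demand on such a menu. No conjugacy or parametric form is needed.

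Second, for a prior on $N$ arbitrary distributions, we reduce the memory to about $\sqrt{\min\{q,H\}}$, with further factors polynomial in $\log N$. In particular, with ample inventory the state dimension falls from $T$ to about $\sqrt T$. The only property of demand used is that it does not rise with price.

Third, we show that a power of $\min\{q,H\}$ in the exponent of the running time is unavoidable under the Exponential Time Hypothesis (ETH), even when every candidate revenue curve is unimodal. The best power lies between $1/3$ and $1/2$. We do not determine it.

### 1.1 Literature Review

Lazear (1986) treated the case in which all customers share one unknown valuation. Cope (2007), Chen (2014) and Wu (2019) developed heuristics for richer models. Harrison et al. (2012) analyzed two-point priors, and Chhabra et al. (2018) studied myopic pricing under linear demand, both with unlimited stock. Farias and Van Roy (2010) obtained a constant-factor guarantee in a model where the unknown quantity is the arrival rate. We know of no earlier approximation scheme, or hardness of approximation result, for the problem with a general prior over WTP distributions.

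Prior-free policies approach the full-information revenue when sales are plentiful (Besbes and Zeevi 2009, Babaioff et al. 2015). We use such a policy as a subroutine. It does not suffice when few units are available, or when most revenue comes from rare sales at high prices.

Planning in general partially observable decision processes is PSPACE-hard (Papadimitriou and Tsitsiklis 1987). Quasi-polynomial algorithms exist under observability or decodability assumptions (Golowich et al. 2023, Dobson et al. 2026), which our model need not satisfy.

Several of our tools are borrowed. Proposition 1 combines the geometric partition of Birgé (1987) with the merging scheme of Bentley and Saxe (1980). Segev (2019) also uses approximate distributions as states of a dynamic program. Lemma 2 is a form of distribution learning from threshold queries (Meister and Nietert 2021). Proposition 3 uses the regret bound for mixture predictors (Cesa-Bianchi and Lugosi 2006), a square-root likelihood supermartingale (Walker 2004), and bins modeled on those of Shrivastava et al. (2004). The set system in §4 follows Feige (1998) and Moshkovitz (2015).

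We formulate the problem in §2, analyze the approximation scheme in §3 and give the hardness result in §4. Section 5 treats continuous prices and concludes. Proofs are in the Appendix.

## 2. Problem Formulation

There are $T$ periods, with one customer in each, and $1\le q\le T$ units. While stock remains, the seller either stays idle for the period or posts a price from a menu $0<p_1<\dots<p_n$. Put $H=p_n/p_1$.

A parameter $\theta$ is drawn from a prior $\pi$. Given $\theta$, customers are independent and buy at price $p$ with probability $d_\theta(p)=\bar F(p|\theta)$. Each $d_\theta$ is an arbitrary nonincreasing function into $[0,1]$. The seller observes $z=1$ after a sale and $z=0$ otherwise.

Let $r_\theta(p)=p\,d_\theta(p)$. The *payoff* of a run is the sum of $r_\theta(p)$ over the prices posted. Its mean under a policy $\sigma$ is the expected revenue $J_\theta(\sigma)$. Write
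$$J(\sigma)=\int J_\theta(\sigma)\,\pi(d\theta),\qquad V=\max_\sigma J(\sigma).$$
Policies may randomize, which does not change $V$.

A payoff never exceeds $T\max_p r_\theta(p)$. Since posting a single price once is a feasible policy,
$$\int T\max_p r_\theta(p)\,\pi(d\theta)\le T\sum_p\int r_\theta(p)\,\pi(d\theta)\le nTV. \tag{1}$$
Hence discarding an event of probability at most $\delta$ under each $\theta$ costs at most $\delta nTV$.

We call $d_\theta$ *regular* if
$$r_\theta(p)\ge(1-d_\theta(p))\,r_\theta(p')\quad\text{for all }p<p'. \tag{2}$$
This follows from the usual assumption that revenue is a nonnegative concave function $R(u)$ of the purchase probability $u\in[0,1]$, since then $R(u)\ge(1-u)R(u')$ for $u'\le u$. It covers every nonnegative WTP with increasing failure rate, including the exponential and Weibull families in Chen (2014).

## 3. Dynamic Program Analysis

### 3.1 Value Function Lower Bounds

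A *ledger* $D$ is a multiset of at most $T$ observations $(p,z)$. Its *width* is the number of distinct observations in it. Its likelihood is
$$\ell_\theta(D)=\prod_{(p,z)\in D}d_\theta(p)^z(1-d_\theta(p))^{1-z}.$$
Write $D'\preceq D$ if $D'$ is obtained by moving some sales to higher prices and some non-sales to lower prices. Then $\ell_\theta(D')\le\ell_\theta(D)$ for every $\theta$.

Fix $B\ge2$. As in Chen (2014), we work with unnormalized beliefs. Let
$$R(p,D)=\int r_\theta(p)\,\ell_\theta(D)\,\pi(d\theta).$$
For ledgers of width at most $B$ and $t$ remaining periods, define
$$U_t(D)=\max\Big\{U_{t-1}(D),\ \max_p\Big[R(p,D)+\sum_{z=0,1}\ \max_{D'\preceq D+(p,z)}U_{t-1}(D')\Big]\Big\}. \tag{3}$$
Here $D'$ must have width at most $B$, and $U_t(D)=0$ if $t=0$ or $D$ contains $q$ sales. Put $V^B=U_T(\emptyset)$.

**Lemma 1.** *The policy that follows the maximizers in (3) earns at least $V^B$. It can be computed with $(2nT)^{O(B)}$ operations and evaluations of $R$.*

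For a prior on $N$ points with rational data, each evaluation takes polynomial time. Our main results say how large $B$ must be. In both, $c$ is an absolute constant and $0<\varepsilon\le1/2$.

**Theorem 1.** *Let $\pi$ be any prior and $\Lambda=\varepsilon^{-1}\log(2nT/\varepsilon)$. Then $V^B\ge(1-\varepsilon)V$ in each of the following cases:*

*(a) $B\ge c\,\varepsilon^{-1}\big(q+\log(nT/\varepsilon)\big)\log^3(2T)$;*

*(b) $B\ge H\Lambda^c$;*

*(c) every $d_\theta$ is regular, $p_{j+1}\le2p_j$ for all $j$, and $B\ge\Lambda^c$.*

**Theorem 2.** *Let $\pi$ be supported on $N$ points and $\Lambda=\varepsilon^{-1}\log(2nTN/\varepsilon)$. If*
$$B\ge\sqrt{\min\{q,H\}}\;\Lambda^c,$$
*then $V^B\ge(1-\varepsilon)V$. Consequently, a $(1-\varepsilon)$-optimal policy can be computed in time $\exp\big(\sqrt{\min\{q,H\}}\,\Lambda^{O(1)}\big)$ times a polynomial in the input length.*

In the rest of §3 and its proofs, $\Lambda$ is as in Theorem 2, with $N=1$ when no finite support is assumed. We take $\varepsilon$ below a small absolute constant, so $\Lambda$ is large, and we prove losses of $O(\varepsilon)V$. Rescaling $\varepsilon$ gives the theorems.

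"With high probability" means with failure probability $O(nTNe^{-\Lambda})$ under each $\theta$. By (1), such failures cost $O(\varepsilon)V$.

### 3.2 Compressing Censored Observations

The *surprisal* of an observation is minus the logarithm of its probability under $\theta$. Many observations can be compressed together as long as their total surprisal is moderate.

**Proposition 1.** *Suppose a policy $\sigma$ marks each observation, once seen, as kept or pooled. Suppose that under each $\theta$, with probability at least $1-\delta$, the kept observations involve at most $m$ prices and the pooled ones have total surprisal at most $S$, where $S\ge1$. Then*
$$V^B\ge e^{-\varepsilon}\big(J(\sigma)-\delta nTV\big)$$
*for some $B=O\big(m+S\varepsilon^{-1}\log^3(2T)\big)$.*

The total surprisal of the non-sales is at most of the order of the number of sales, plus a logarithm. Thus the left-censored observations, which cause the growth in dimension in Chen (2014), are cheap to store when stock is scarce.

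### 3.3 When Bayesian Planning Can Stop

Fix a balanced binary tree of intervals of the menu, with single prices as leaves. We call its nodes *dyadic intervals*. It has at most $\Lambda$ levels. Put $\rho=\Lambda^{-2}$.

**Lemma 2.** *For $1/T\le a\le b\le1$ there is a procedure, the survey, that uses at most $\Lambda^5$ prices, $\Lambda^{11}/a$ periods and $\Lambda^{11}/b$ units. With high probability it returns a partition of the menu into at most $\Lambda^5$ dyadic intervals $Z$, called zones, and numbers $u_Z\in[0,1]$ such that*
$$\Big|\log\frac{d_\theta(p)+a}{u_Z+a}\Big|\le4\rho,\qquad \Big|\log\frac{1-d_\theta(p)+b}{1-u_Z+b}\Big|\le4\rho\qquad(p\in Z). \tag{4}$$

Say that a deterministic policy *settles after $K$ sales* if, on every outcome sequence, it posts $O(\Lambda^5)$ distinct prices after its $K$th sale.

**Proposition 2.** *Some policy with revenue at least $(1-O(\varepsilon))V$ settles after $K\le\min\{q,\lceil H\Lambda^{14}\rceil\}$ sales. Under the assumptions of Theorem 1(c), one can take $K\le\Lambda^{15}$.*

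### 3.4 The Square-Root Bound

**Proposition 3.** *Suppose $\pi$ is supported on $N$ points and $\sigma$ settles after $K$ sales, where $\Lambda^{16}\le K\le q$. Then some randomized policy earns at least $J(\sigma)-O(\varepsilon)V$ and, with high probability, meets the conditions of Proposition 1 with $m=O(\sqrt K\,\Lambda^{15})$ and $S=O(\Lambda^{13})$.*

The new policy runs $\sigma$ as a simulation. It invents a small fraction of the observations, which frees periods and units at little cost in revenue. It spends these resources on finding intervals where demand is flat to a relative accuracy of $1/\sqrt K$. Within each such interval, a few prices can stand in for all the others.

## 4. Computational Lower Bound

We use ETH in the form that 3SAT formulas with $\nu$ clauses cannot be decided in time $2^{o(\nu)}$ (Impagliazzo et al. 2001).

**Theorem 3.** *There is a constant $\varepsilon_0>0$ with the following properties.*

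*(a) For priors given as explicit finite lists, it is NP-hard to approximate $V$ within a factor $1-\varepsilon_0$, even with $T$ written in unary.*

*(b) Under ETH, for every $\delta>0$, this cannot be done in time $\exp(O(q^{1/3-\delta}))$ times a polynomial in the input length.*

*Both statements hold for instances in which $T$ and $H$ are $O(q)$ and every $r_\theta$ is unimodal.*

We rely on a theorem of Moshkovitz and Raz (2010); see also Moshkovitz (2015). A *projection game* is a bipartite graph with a label set for each side and, for each edge $(u,w)$, a map $f_{uw}$ from left labels to right labels. A labeling satisfies the edge if $f_{uw}$ sends the label of $u$ to that of $w$.

The theorem states that for each fixed $\zeta>0$, a formula with $\nu$ clauses reduces in polynomial time to a biregular projection game with $\nu^{1+o(1)}$ edges and label sets of constant size. If the formula is satisfiable, some labeling satisfies every edge. Otherwise no labeling satisfies more than a fraction $\zeta$.

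**Lemma 3.** *Fix $\xi>0$. From a formula with $\nu$ clauses one can construct, in polynomial time, a finite probability space, an integer $k$, and $M\le\nu^{1+o(1)}$ subsets with $M=\Theta(k)$. Each element lies in $O(1)$ sets, and each set has probability at most $1000/k$. If the formula is satisfiable, $k$ sets cover the space. Otherwise any $m$ sets leave uncovered a probability of at least $e^{-1.001m/k}-\xi$.*

We represent each set by a price at which demand is slightly perturbed when the hidden element belongs to the set. Monotonicity limits the perturbation to order $1/M$. Each test then needs order $M^2$ customers, which explains the cube root.

A seller could spread her customers thinly over many prices, and so face only a fractional covering problem. We prevent this by hiding the sign of each perturbation. The next lemma shows that short tests then fall below the information rate, about $2\mu^2$ per customer, that long tests attain.

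**Lemma 4.** *Let $\omega$ be a sufficiently small absolute constant, let $|u-1/2|\le6\omega$, and fix $C$. Suppose an adaptive rule collects $\tau\le C\mu^{-3}$ Bernoulli$(u)$ observations. Let $x_\pm$ be their likelihood ratios for $u\pm\mu$ against $u$, and let $x=(x_++x_-)/2$. For all sufficiently small $\mu>0$,*
$$E(1-x)^+\le1.98\,\mu^2E\tau+\mu .$$

## 5. Extensions and Concluding Remarks

The menu size enters our memory bounds only through its logarithm, so fine menus are affordable.

**Proposition 4.** *Suppose any price in $[p_L,Hp_L]$ may be posted, where $p_L>0$, and $\pi$ is supported on $N$ continuous WTP distributions. Then some menu of $O(NqTH/\varepsilon)$ prices, with neighboring ratios at most $1+\varepsilon$, retains a fraction $1-2\varepsilon$ of the optimal revenue.*

Three limitations remain. The exponent $c$ is large, and we make no claim about the practical speed of (3). We do not know whether the quasi-polynomial schemes of Theorem 1 can be made polynomial. Finally, the gap between the square root in Theorem 2 and the cube root in Theorem 3 is open.

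## Appendix

We repeatedly use Ville's inequality: a nonnegative supermartingale starting at $x_0$ ever exceeds $x$ with probability at most $x_0/x$.

Let $X_t$ be adapted indicators with conditional means $\alpha_t$. Each of the following holds with probability at least $1-e^{-\lambda}$:
$$\sum\alpha_t\le2\sum X_t+2\lambda,\qquad \sum X_t\le2\sum\alpha_t+\lambda, \tag{5}$$
$$\sum_{t:X_t=0}-\log(1-\alpha_t)\le2\sum X_t+2\lambda. \tag{6}$$
For (5), the factors $e^{\alpha_t/2-X_t}$ and $e^{X_t-2\alpha_t}$ have conditional mean at most one. For (6), use the factor equal to $e^{-1}$ if $X_t=1$ and to $(1-\alpha_t)^{-1/2}$ otherwise. Its conditional mean is $\alpha_t/e+\sqrt{1-\alpha_t}\le1$.

**Proof (Lemma 1)** There are at most $(2nT+1)^B$ ledgers of width at most $B$, and $\preceq$ can be checked by sorting. This gives the operation count. The inner maximum in (3) is over a nonempty set, because all sales can be moved to $p_n$ and all non-sales to $p_1$.

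Consider a deterministic policy together with any rule that updates a ledger as permitted in (3). At a history $h$, let $D_h$ be the ledger and $p_h$ the posted price, if any. By backward induction, $V^B$ is the maximum over all such pairs of
$$\sum_h\int r_\theta(p_h)\,\ell_\theta(D_h)\,\pi(d\theta). \tag{7}$$
The policy's revenue is the same sum with $\ell_\theta(h)\ge\ell_\theta(D_h)$ in place of $\ell_\theta(D_h)$. □

**Proof (Proposition 1)** Put $\eta=\varepsilon/(2S\log_2(2T))$. Define markers $j_1=1$ and $j_{i+1}=\lfloor(1+\eta)j_i\rfloor+1$. To *reduce* a block of non-sales, sort it by increasing price. Move the entry of rank $j$ to the price of the entry whose rank is the largest marker not exceeding $j$. The result has $O(\eta^{-1}\log(2T))$ distinct prices.

If $j$ entries were at or below some price before the reduction, at most $(1+\eta)j$ are afterwards. The surprisal $-\log(1-d_\theta(p))$ is nonnegative and nonincreasing in $p$. It is therefore a nonnegative combination of indicators $1\{p\le x\}$. So a reduction multiplies the block's surprisal by at most $1+\eta$, for every $\theta$.

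Store each pooled non-sale as a block of size one. Whenever two blocks have equal size, merge and reduce them. There are at most $\log_2(2T)$ blocks, and each entry takes part in at most $\log_2T$ reductions. Total surprisal thus grows by a factor of at most $1+\varepsilon/S$, and the width is $O(S\varepsilon^{-1}\log^3(2T))$.

Treat pooled sales symmetrically and store kept observations exactly. If these ever involve more than $m$ prices, stay idle from then on. All updates are permitted in (3).

On the event in the hypothesis, $\ell_\theta(D_h)\ge e^{-\varepsilon}\ell_\theta(h)$ throughout the run. Apply (7) for each value of the policy's random seed, average over seeds, and use (1). □

**Proof (Lemma 2)** Let $g(u)=\log\big((u+a)/(1-u+b)\big)$. It is increasing on $[0,1]$, with range of length at most $2\log(2T)\le\Lambda$.

To *probe* a price, post it until $\lceil\Lambda^6/b\rceil$ sales occur or $\lceil\Lambda^6/a\rceil$ periods pass. Let $d$ be its purchase probability, $j$ the number of periods used and $\hat d$ the observed frequency. Apply Bernstein's inequality with a union bound over prices and sample sizes. With high probability,
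$$|\hat d-d|\le\sqrt{2d(1-d)\Lambda/j}+\Lambda/j\le\frac{\rho}{20}\,d(1-d)+\frac{11\Lambda^3}{j}.$$
The last term is at most $\rho a/20$ if the period limit was reached, and at most $\rho b\hat d/20$ if the sales limit was reached. In both cases $|\hat d-d|\le(\rho/8)\min\{d+a,\,1-d+b\}$. Hence $|g(\hat d)-g(d)|\le\rho/2$.

Starting with the whole menu, probe the endpoints of an interval, reusing earlier probes. Split the interval if the two estimates of $g$ differ by more than $2\rho$, and repeat on its children.

On each split interval, $g\circ d_\theta$ falls by at least $\rho$. There are thus at most $\Lambda/\rho$ splits per level and $3\Lambda^4$ probes in all. Abort if this number would be exceeded. The resource bounds follow.

The unsplit intervals are the zones. On each, $g\circ d_\theta$ varies by at most $3\rho$. Let $u_Z$ be the observed frequency at one endpoint, so that $|g(d_\theta(p))-g(u_Z)|\le4\rho$. The two logarithms making up $g$ move in the same direction, which gives (4). □

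**Proof (Proposition 2)** With $t$ periods and $s$ units left, expected revenue under $\theta$ is at most the fluid bound (Gallego and van Ryzin 1994)
$$\Phi=\max\Big\{\sum_p y_pr_\theta(p):\ y\ge0,\ \sum_p y_p\le t,\ \sum_p y_pd_\theta(p)\le s\Big\}.$$
Indeed, the expected numbers of postings are feasible.

Suppose $\min\{t,s\}\ge\Lambda^{13}$. Run the survey with $a=\Lambda^{12}/t$ and $b=1$. It uses at most $t/\Lambda$ periods and $s/\Lambda^2$ units. Call a price *visible* if its zone has $u_Z\ge a$. By (4), $d_\theta(p)=(1+O(\rho))u_Z$ at visible prices, and $d_\theta(p)\le2a$ at the others.

Solve the fluid program on the visible prices, with the estimates $u_Z$ and budgets $(1-\varepsilon)t$ and $(1-\varepsilon)s$. A basic solution uses at most two prices. Post each $\lfloor y_p\rfloor$ times. We call this the *plug-in policy*. It stays idle if the survey aborts or $\min\{t,s\}<\Lambda^{13}$.

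By a Chernoff bound, stock suffices with high probability. Let $\Phi^{\rm vis}$ be the true fluid bound restricted to visible prices. It is at least $\min\{t,s\}$ times any visible $r_\theta(p)$, so rounding costs little. The payoff is therefore at least $(1-O(\varepsilon))\Phi^{\rm vis}$ with high probability.

*General demand.* We have $\Phi\le\Phi^{\rm vis}+2atp_n$, and also $\Phi\le\min\{t,s\}p_n$. So from every state the plug-in policy earns at least $(1-O(\varepsilon))\Phi-\Lambda^{13}p_n$ in expectation.

Let $K=\lceil H\Lambda^{14}\rceil$. If $q\le K$, use an optimal policy, which settles after $q$ sales. Otherwise follow an optimal policy $\sigma^*$ until its $K$th sale and then switch to the plug-in policy. Since
$$J_\theta(\sigma^*)\ge Kp_1P_\theta(\text{switch})\ge\Lambda^{14}p_nP_\theta(\text{switch}),$$
the additive loss is at most $J_\theta(\sigma^*)/\Lambda$.

*Regular demand.* If $q\le\Lambda^{15}$, use an optimal policy. Otherwise use the plug-in policy from the start, with one change: if $p_1$ is invisible, post $p_1$ in all periods after the survey. In that case (2) gives $r_\theta(p_1)\ge(1-2a)\max_pr_\theta(p)$, and stock suffices by (5).

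If all prices are visible, then $\Phi=\Phi^{\rm vis}$. In the remaining case, let $p'$ be the lowest invisible price and $p$ its predecessor.

- If $Td_\theta(p)\le\Lambda^{14}$, move all invisible weight in the fluid solution to $p$. By (2), this retains a fraction $1-1/\Lambda$ of the revenue. It uses at most $q/\Lambda$ extra units, which rescaling removes.
- If $Td_\theta(p)>\Lambda^{14}$, then $\Phi^{\rm vis}\ge\Lambda^{14}p$. By (2) and $p'\le2p$, invisible prices contribute at most $Tr_\theta(p')/(1-2a)\le5\Lambda^{12}p$.

In both cases $\Phi^{\rm vis}\ge(1-O(\varepsilon))\Phi$, and the policy settles after zero sales. □

**Proof (Proposition 3)** Put $\gamma=1/\Lambda$ and $\eta=\Lambda^{-8}$.

*Step 1: The policy.* Run the survey with $a=\Lambda^{13}/T$ and $b=\Lambda^{13}/K$. It uses at most $T/\Lambda^2$ periods and $q/\Lambda^2$ units. Let $A$ be the set of candidates satisfying (4). With high probability it contains the true $\theta$. From now on, fix the survey's output and some $\theta\in A$.

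Call a zone *high* if $u_Z<a$, *low* if $1-u_Z<b$, and *middle* otherwise. Put $v_Z=u_Z(1-u_Z)$. By (4), every demand curve $d$ in $A$ satisfies
$$d\le2a\ \text{ on high zones},\qquad 1-d\le2b\ \text{ on low zones},\qquad |d-u_Z|\le20\rho v_Z\ \text{ on middle zones}. \tag{8}$$

Now simulate $\sigma$ for $T$ *rounds*, or until it has seen $q$ sales. Rounds in which it is idle use no real period. Let $x_t$ be the price it requests in round $t$. Let $\bar d_t$ be the posterior mean demand at the start of the round, computed from the uniform prior on $A$ and all real observations since the survey.

Call a round *binned* if $\sigma$ has seen fewer than $K$ sales and $x_t$ lies in a middle zone $Z$. In such a round write $v_t=v_Z$ and proceed as follows.

1. Let the *cell* $C_t=[l_t,h_t]$ be the largest dyadic interval with $x_t\in C_t\subseteq Z$ and $\bar d_t(l_t)-\bar d_t(h_t)\le v_t/\sqrt K$.
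2. Suppose this is the $j$th round with this cell. Let the *bin* $I_t$ be the largest dyadic interval with $x_t\in I_t\subseteq C_t$ that has served as bin in fewer than $\lfloor\eta j\rfloor$ earlier rounds with this cell. If there is none, take $\{x_t\}$. Let $\tilde x_t$ be the highest price in $I_t$.
3. With probability $\gamma/32$, spend a real period on a *test* at a uniformly chosen endpoint of $C_t$. Do not show the result to $\sigma$.

In other rounds put $\tilde x_t=x_t$.

Finish each round as follows. With probability $1-\gamma$, post $\tilde x_t$ and give the outcome to $\sigma$ as though it had occurred at $x_t$. With probability $\gamma$, use no real period and *invent* the outcome. Draw it from the predictive distribution at $x_t$ given the uniform prior on $A$ and the history seen by $\sigma$. If that history is impossible under all of $A$, use a fixed member of $A$ instead.

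Until Step 5 we ignore the real limits on time and stock. Let $P$ be the law of the process under $\theta$.

*Step 2: Demand varies little within bins.* Write $\Delta(I)$ for the drop in $d_\theta$ across an interval $I$. All sums in this step run over binned rounds. We claim that with high probability
$$\sum_t\Delta(I_t)^2/v_t\le\Lambda^{-4}. \tag{9}$$

In a binned round, $\sigma$ sees a sale with probability at least $v_t/2$. So (5) gives $\sum v_t=O(K)$. Put
$$e_t=\big[(d_\theta(l_t)-\bar d_t(l_t))^2+(d_\theta(h_t)-\bar d_t(h_t))^2\big]/v_t .$$
Let $W$ be the square root of the ratio of the uniform mixture likelihood of the real observations to their likelihood under $\theta$. It starts at one and never falls below $N^{-1/2}$.

Consider an observation with true purchase probability $d$ and predicted probability $\bar d$. It multiplies $W$ by a factor with mean at most
$$\sqrt{d\bar d}+\sqrt{(1-d)(1-\bar d)}\le1 .$$
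By (8), on a middle zone this mean is at most $1-c_1(d-\bar d)^2/v_Z$ for an absolute $c_1>0$. Averaging over the choice of test shows that $W\exp(c_2\gamma\sum e_t)$ is a supermartingale for an absolute $c_2>0$. Hence $\sum e_t=O(\Lambda^2)$ with high probability, and
$$\sum\Delta(C_t)^2/v_t\le3\sum e_t+3\sum v_t/K=O(\Lambda^2).$$

If a cell $C$ is used in $j$ rounds in total, any interval with more than one price serves as its bin at most $\eta j$ times. By monotonicity, the dyadic subintervals of $C$ on one level satisfy $\sum_I\Delta(I)^2\le\Delta(C)^2$. Therefore
$$\sum\Delta(I_t)^2/v_t\le\eta\Lambda\sum\Delta(C_t)^2/v_t=O(\Lambda^{-5}),$$
which proves (9).

*Step 3: Revenue is preserved.* Let $P'$ be the law of the same process when each real outcome given to $\sigma$ has purchase probability $d_\theta(x_t)$ in place of $d_\theta(\tilde x_t)$.

For a history $h$ seen by $\sigma$, let $\bar\ell(h)$ be its average likelihood over $A$. Under $P'$, each outcome is drawn from a mixture of the true and predictive distributions, with weights $1-\gamma$ and $\gamma$. Applying the weighted arithmetic–geometric mean inequality in each round gives
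$$P'(h)\ge\ell_\theta(h)^{1-\gamma}\,\bar\ell(h)^\gamma\ge N^{-\gamma}\ell_\theta(h)\ge e^{-\varepsilon}\ell_\theta(h).$$
Let $Y$ be the sum of $r_\theta(\tilde x_t)$ over rounds whose outcome is not invented. Since $\tilde x_t\ge x_t$, (8) gives $r_\theta(\tilde x_t)\ge(1-O(\rho))r_\theta(x_t)$. Thus
$$E'Y\ge(1-O(\varepsilon))J_\theta(\sigma). \tag{10}$$

To compare $P'$ with $P$, stop the process as soon as the choice of a bin makes the sum in (9) exceed $\Lambda^{-4}$, before that round's outcomes are drawn. Let $L$ be the likelihood ratio of $P'$ to $P$ for the stopped process.

By (8), each increment $X$ of $\log L$ is $O(\rho)$. Its conditional mean and second moment under $P'$ are $O(\Delta(I_t)^2/v_t)$. Since $\rho\Lambda^2=1$, the conditional mean of $e^{\Lambda^2X}$ is at most $\exp\big(O(\Lambda^4)\Delta(I_t)^2/v_t\big)$. It follows that
$$E'L^{\Lambda^2}=O(1),\qquad P'(L>e^{1/\Lambda})=O(e^{-\Lambda}).$$
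Whether (9) fails is determined by the stopped process. So its $P'$-probability is at most $e^{1/\Lambda}$ times its $P$-probability, plus $O(e^{-\Lambda})$. Restricting to the event that (9) holds and $L\le e^{1/\Lambda}$, we obtain
$$EY\ge e^{-1/\Lambda}E'Y-O(nTNe^{-\Lambda})\,T\max_pr_\theta(p).$$
Together with (10) and (1), this bounds the total loss by $O(\varepsilon)V$.

*Step 4: Few bins are used.* For a dyadic interval $I=[l,h]$ inside a middle zone $Z$, put
$$M_t(I)=\sqrt K\,\big(\bar d_t(l)-\bar d_t(h)\big)/v_Z.$$
Mark $I$ once $M_t(I)>1$. Every cell is a zone or a child of a marked interval. By (8), the sum of $M_t(I)$ over one level of one zone is $O(\rho\sqrt K)$. Hence, at all times,
$$\sum_IM_t(I)\le m_0:=\sqrt K\Lambda^5.$$
In particular, at most $m_0$ intervals are marked in a single round.

Suppose temporarily that the parameter is uniform on $A$. Then each $M_t(I)$ is a nonnegative martingale. By Ville's inequality, from any stopping time the expected number of further marks is at most $m_0$. So $2m_0$ further marks occur with conditional probability at most $1/2$.

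Consequently, the number of marks reaches $3jm_0$ with probability at most $2^{-j}$. Under $\theta$ this probability is at most $N2^{-j}$. Taking $j=\lceil2\Lambda\rceil$ gives $O(\sqrt K\Lambda^6)$ cells with high probability.

Now fix a cell. Its first $2/\eta$ rounds use at most $2/\eta$ bins. Consider its rounds numbered $j\in[2^i,2^{i+1})$, where $2^i\ge1/\eta$. Each bin is the cell itself or a child of an interval that has served at least $\eta2^{i-1}$ times among the first $2^{i+1}$ rounds. There are at most $4/\eta$ such intervals.

So each cell has $O(\eta^{-1}\log(2T))=O(\Lambda^9)$ bins. Bins and tests together use $O(\sqrt K\Lambda^{15})$ prices.

*Step 5: Time and stock suffice.* Each round uses at most two real periods, with conditional mean at most $1-\gamma/2$. Since $T\ge\Lambda^{16}$, the Azuma–Hoeffding inequality shows that the rounds and the survey fit in $T$ periods with high probability.

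Let $s_t=u_Z$ if $x_t$ lies in a middle or low zone $Z$, and $s_t=0$ otherwise. Put $s=\sum s_t$. On such a zone, every demand curve in $A$ lies between $s_t/2$ and $2s_t$. By (5), with high probability:

- invented sales number at least $\gamma s/4-\Lambda$;
- sales in tests number at most $\gamma s/8+\Lambda$;
- real sales shown to $\sigma$ number at most $4s+4aT+\Lambda$.

If $s\le q/8$, the last two bounds and the survey's allowance total less than $q$. If $s>q/8$, use the fact that $\sigma$ sees at most $q$ sales, real or invented. Total real sales are then at most
$$q-\gamma s/8+2\Lambda+q/\Lambda^2<q.$$
Stopping the policy when a resource runs out therefore costs $O(\varepsilon)V$.

*Step 6: Marking the observations.* Up to the $K$th sale seen by $\sigma$, pool the real non-sales in high zones and the real sales in low zones. Keep all other observations, including those of the survey.

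By (8), the pooled surprisal is $O(aT+bK)=O(\Lambda^{13})$. By (5), there are $O(\Lambda^{13})$ sales in high zones. The number $X$ of non-sales in low zones during this stage satisfies $X\le4b(K+X)+\Lambda$, so it is also $O(\Lambda^{13})$. The survey and the rounds after the $K$th sale use $O(\Lambda^5)$ prices. Step 4 accounts for the rest. □

**Proof (Theorem 1)** For (a), take an optimal policy, keep its sales and pool its non-sales. By (6), Proposition 1 applies with $m=q$, $S=2q+2\log(nT/\varepsilon)$ and $\delta=\varepsilon/(nT)$.

For (b) and (c), take the policy of Proposition 2. Pool the non-sales before its $K$th sale and keep everything else. Then $m=O(K+\Lambda^5)$, and $S=2K+2\Lambda$ with high probability. So $B=O\big((K+\Lambda)\Lambda^4\big)$ suffices. □

**Proof (Theorem 2)** Take the policy of Proposition 2. If $K<\Lambda^{16}$, the preceding proof gives $B=O(\Lambda^{20})$. Otherwise Propositions 3 and 1 give $B=O(\sqrt K\Lambda^{15})$, and $K\le2\min\{q,H\}\Lambda^{14}$. Lemma 1 gives the running time. □

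**Proof (Lemma 3)** Take a projection game with $k$ left vertices, and put $d=1000$. A random element consists of a uniform right vertex $w$, independent uniform neighbors $u_1,\dots,u_d$ of $w$, and a uniform map $\phi$ from right labels to $\{1,\dots,d\}$.

There is one set for each left vertex $u$ and left label $x$. It contains the element if $u_j=u$ and $\phi(f_{uw}(x))=j$ for some $j$. By biregularity each $u_j$ is uniform, and the size claims follow.

If a labeling satisfies every edge, its $k$ sets cover all elements: take $j=\phi(\text{label of }w)$.

Otherwise consider $m$ sets. We may assume $m/k\le\log(1/\xi)$, since the claim is trivial for larger $m$. They give each left vertex $u$ a list $L_u$ of labels, with average size $m/k$. If the projected lists of $u_1,\dots,u_d$ are disjoint, the element is uncovered with conditional probability at least $(1-1/d)^{\sum_j|L_{u_j}|}$. By Jensen's inequality, this expression has mean at least $e^{-1.001m/k}$.

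It remains to bound the probability that two projected lists meet. Some list has more than $r$ labels with probability at most $dm/(kr)$. Let $\alpha$ be the probability that the first two lists have at most $r$ labels each and their projections meet.

Label each left vertex randomly from its list. Label each right vertex by projecting an independent random label from the list of a random neighbor. This satisfies an expected fraction at least $\alpha/r^2$ of the edges, so $\alpha\le r^2\zeta$.

The total probability is thus at most $dm/(kr)+d^2r^2\zeta$. Choose $r$ large and then $\zeta$ small to make it at most $\xi$. □

**Proof (Lemma 4)** Put $s=-\log(x_+x_-)$ and $W=\frac12\log(x_+/x_-)$, so that $x=e^{-s/2}\cosh W$. Each observation increases $s$ by $4\mu^2(1+O(\omega))$. It changes $W$ by an amount of absolute value $2\mu(1+O(\omega))$ and mean $O(\mu^3)$.

Let $G(W,s)=se^{-W^2/(2s)}$, which increases in $s$. We claim that
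$$(1-x)^+\le0.4\,s+0.1\,G(W,s+\mu). \tag{11}$$
For $s\ge1$, we have $1-x\le1-e^{-s/2}\le0.4s$. For $0<s\le1$, we have $1-x\le s/2-W^2/4$. This is at most both $s/2$ and $G(W,s)/2$; average these bounds with weights $0.8$ and $0.2$. The case $s=0$ is trivial.

With $w=W/\sqrt s$,
$$G_s+\tfrac12G_{WW}=(\tfrac12+w^2)e^{-w^2/2}\le2e^{-3/4}<0.945 .$$
The derivatives $G_s$ and $G_{WW}$ are bounded. Along the process $\mu\le s+\mu=O(1/\mu)$. There $G_W$, $G_{Ws}$ and $G_{WWW}$ are $O(\mu^{-1/2})$, and $G_{ss}=O(1/\mu)$.

By Taylor's theorem, each observation increases $G(W,s+\mu)$ in conditional mean by at most $4\mu^2(0.945+O(\omega))+O(\mu^{5/2})$. The initial value is $\mu$. Taking expectations in (11) gives
$$E(1-x)^+\le\big(1.978+O(\omega)+O(\sqrt\mu)\big)\mu^2E\tau+\mu. \qquad\square$$

**Proof (Theorem 3)** *Construction.* Choose a small constant $\omega$ and a large constant $y$ with $e^{-0.995y}\ge10e^{-y}$. Apply Lemma 3 with $\xi=e^{-y}$. A small constant $\lambda\in(0,1)$ is chosen below. We take $\omega$, $y$ and $\lambda$ rational and may assume that $M$ is large. Put
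$$\mu=\frac\omega M,\qquad Q=\frac{ky}{2\mu^2},\qquad q=\lceil0.501Q\rceil,\qquad T=\lceil6e^yQ\rceil,\qquad \bar p=\lceil8e^yT\rceil .$$

The menu has *test prices* $1+j/(2M)$ for $j=1,\dots,2M$, with baseline purchase probabilities $1/2-3\mu j$. Each set $S$ is assigned two of them, its *search price* and its *label price*. The menu also contains $\bar p$ and $2\bar p$.

The parameter consists of a random element $e$, a uniform sign for each set containing $e$, and a uniform label $\beta\in\{-1,1\}$, all drawn independently. Demand is as follows.

- At the search price of a set $S\ni e$, it is the baseline plus $\mu$ times the sign for $S$.
- At the label price of a set $S\ni e$, it is the baseline plus $\beta\lambda\mu$.
- At other test prices it is the baseline.
- At $\bar p$ it is $2/\bar p$. At $2\bar p$ it is $2/\bar p$ if $\beta=1$, and zero otherwise.

These curves are nonincreasing. For small $\omega$, revenue increases along the test prices and is at most 1 there. It equals 2 at $\bar p$, and 4 or 0 at $2\bar p$. So it is unimodal, and a seller who knows $\beta$ earns 3 per period on average.

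The instance has polynomial size, with $q=\Theta(M^3)$ and $T,H=O(q)$.

*Satisfiable case.* Go through the $k$ covering sets. For each, post its search price until both likelihood ratios $x_\pm$ are at most $e^{-y}$. If this has not happened after $\lceil\sqrt M/\mu^2\rceil$ observations, declare the set positive and stop searching. Then post its label price equally many times and estimate $\beta$ from the sign of the deviation. Finally, post the corresponding price $\bar p$ or $2\bar p$ until the end.

If $e\in S$, a change of measure shows that the search at $S$ ends without a positive declaration with probability at most $e^{-y}$.

If $e\notin S$, each $\log x_\pm$ is a random walk with steps $O(\mu)$ and drift $-2\mu^2(1+O(\omega))$. Let $\tau$ be the duration of the search at $S$. By Hoeffding's inequality, $2\mu^2\tau$ has mean at most $(1+O(\omega))y+O(\sqrt y)\le1.0005y$, and it has an exponential tail uniformly in $M$.

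Hence, with probability $1-o(1)$, there is no false positive and no wrong label estimate. By Chebyshev's inequality, with probability $1-o(1)$ testing takes at most $1.001Q$ periods. Here the $O(1)$ sets containing $e$ and the label estimate contribute $o(Q)$.

Test prices sell with probability at most $1/2$, and the expected number of later sales is at most one. So stock suffices with probability $1-o(1)$. Therefore
$$V/T\ge(1-2Q/T)\big(3-4e^{-y}-o(1)\big)\ge3-5e^{-y}-o(1). \tag{12}$$

*Unsatisfiable case.* Fix a deterministic policy. A sale at $\bar p$ or $2\bar p$ occurs with probability at most $2T/\bar p$. So we may compute payoffs as though the seller always observed $z=0$ at these prices. This changes the mean payoff per period by at most $8T/\bar p\le e^{-y}$.

Fix a period. Regard posting $2\bar p$ as a guess that $\beta=1$, and anything else as a guess that $\beta=-1$. The mean payoff in this period is at most $3-2P(\text{wrong guess})$.

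Let $E_0$ denote expectation when all test prices have baseline demand. Under this law, the stock limit bounds the expected number of tests by $q/(1/2-6\omega)\le1.003Q$.

Let $x_S$ be the averaged likelihood ratio of Lemma 4 at the search price of $S$. Let $x'_{e,\beta}$ be the likelihood ratio of the observations at label prices. Since the signs are independent, the likelihood ratio of the history given $(e,\beta)$ is $x'_{e,\beta}\prod_{S\ni e}x_S$. Thus
$$2P(\text{wrong guess})\ge E_eE_0\Big[\min_\beta x'_{e,\beta}\prod_{S\ni e}x_S\Big]\ge E_eE_0\Big[\prod_{S\ni e}\min\{1,x_S\}-\sum_\beta(1-x'_{e,\beta})^+\Big].$$

The term $E_0(1-x'_{e,\beta})^+$ is the total variation distance between the baseline law and the law with only the label prices perturbed. Each set has probability at most $1000/k$, so the corresponding Kullback–Leibler divergence has mean $O(\lambda^2\mu^2Q/k)=O(\lambda^2y)$ over $e$. By Pinsker's inequality, the subtracted sum has mean at most $e^{-y}$ if $\lambda$ is small.

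The product is the probability that $e$ stays uncovered when each $S$ is selected independently with probability $(1-x_S)^+$. By Lemma 4, the expected number of selected sets under $E_0$ is at most
$$1.98\mu^2(1.003Q)+M\mu\le0.994\,ky.$$
By Lemma 3 and Jensen's inequality, the product has mean at least $e^{-0.995y}-\xi\ge9e^{-y}$. Combining these bounds over all periods gives
$$V/T\le3-7e^{-y}. \tag{13}$$

The constant gap between (12) and (13) proves (a). Since $q\le\nu^{3+o(1)}$, an algorithm as in (b) would decide 3SAT in time $2^{o(\nu)}$. □

**Proof (Proposition 4)** Start with a geometric grid of ratio $1+\varepsilon$ beginning at $p_L$. Add quantiles of each candidate so that rounding any price down to the menu raises each $d_\theta$ by at most $\varepsilon d_\theta(p_L)/(qTH)$. This takes $O(NqTH/\varepsilon)$ prices.

Run any policy with its prices rounded down, using the same customer valuations. Under $\theta$, some purchase decision changes with probability at most $\varepsilon d_\theta(p_L)/(qH)$. Realized revenue is at most $qHp_L$, so this event costs at most $\varepsilon\int r_\theta(p_L)\,\pi(d\theta)$. That is at most $\varepsilon$ times the optimal revenue. Outside this event, every sale retains a fraction at least $1-\varepsilon$ of its price. □
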